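# The optimal variation exponent of deterministic methods for Lipschitz variational inequalities without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The double projection method of Ye and He converges, along a path of finite length, whenever the dual variational inequality is solvable. We determine what remains of this property without that assumption. The feasible set is closed and convex with nonempty interior in $\mathbb R^n$, $n\ge2$, and algorithms are deterministic but otherwise unrestricted. For solvable problems with a Lipschitz operator, the least $p$ for which convergence to a solution with finite $p$-variation can be guaranteed is $n-1$ on bounded sets and $n$ on unbounded sets. The lower bounds hold for $C^\infty$ operators, which are quasimonotone in the unbounded case. For bounded sets and $n\ge3$, we also find exactly how much the dual inequality can be relaxed, by a continuous function of the residual, before finite length is lost.

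**Key words:** Variational inequality, dual solution, finite length, $p$-variation, lower bound.

**AMS subject classifications.** 90C33; 90C60

## 1. Introduction

Let $C\subset\mathbb R^n$ be closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. The problem VI$(F,C)$ asks for $x^*\in C$ with

$$\langle F(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in C.\tag{1}$$

Throughout, $n\ge2$ and $\operatorname{int}C\ne\emptyset$. We write $S$ for the set of solutions, and

$$S_D:=\{x\in C:\langle F(y),y-x\rangle\ge0\text{ for all }y\in C\}$$

for the set of dual, or Minty, solutions.

Ye and He [1] obtained convergence of a whole sequence of iterates assuming only $S_D\neq\emptyset$. The same assumption underlies later projection methods [2, 3] and ellipsoid methods [4, 5]. The method of [1] projects each iterate onto the next member of a decreasing family of convex sets. A theorem on self-contracted sequences [6] therefore gives more than convergence:

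$$\sum_k\|x^{k+1}-x^k\|<\infty;\tag{2}$$

see Lemma 2.4. In nonconvex optimization, (2) is usually derived from a Kurdyka–Łojasiewicz inequality [7]. Here it needs no regularity of $F$ beyond continuity. We ask how far the assumption $S_D\neq\emptyset$ can be weakened, by any method, before (2) fails, and what replaces (2) afterwards.

A *deterministic algorithm* knows $C$. At step $k=0,1,\dots$ it names an iterate $x^k\in\mathbb R^n$ and a query point $q^k\in C$, both arbitrary functions of the earlier answers, and receives $F(q^k)$. In our lower bounds it also receives all derivatives of $F$ at $q^k$. Iterates may be repeated, so line searches and exhaustive sampling cost nothing.

A *gauge* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. The $\varphi$-variation of the iterates is

$$V_\varphi:=\sup_{k_0<k_1<\dots<k_m}\ \sum_{i=1}^m\varphi(\|x^{k_i}-x^{k_{i-1}}\|).$$

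We write $V_p$ when $\varphi(t)=t^p$, so that (2) reads $V_1<\infty$.

To relax the dual inequality, let $N_C(y)$ be the normal cone of $C$ at $y$. For a continuous function $\omega:[0,\infty)\to[0,\infty)$, put

$$S_\omega:=\{x\in C:\langle v,y-x\rangle\ge-\omega(\|v\|)\text{ for all }y\in C,\ v\in F(y)+N_C(y)\}.\tag{3}$$

The choice $\omega=0$ gives $S_D$. The choice $\omega(s)=\rho s^2$ gives the weak Minty inequality of [8, 9], where $F$ is Lipschitz and $\rho$ is restricted in terms of its Lipschitz constant.

Our main results are the following.

(a) Let $d=n-1$ if $C$ is bounded and $d=n$ otherwise. Some deterministic algorithm converges to a solution with $V_\varphi<\infty$ on every solvable Lipschitz problem if and only if $\varphi(t)=O(t^d)$ as $t\downarrow0$. In particular, (2) can be guaranteed only on bounded planar sets.

(b) Let $C$ be bounded and $n\ge3$. Some deterministic algorithm converges to a solution and satisfies (2) for every continuous $F$ with $S_\omega\ne\emptyset$ if and only if

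$$\liminf_{s\downarrow0}\ \omega(s)/s=0.\tag{4}$$

Thus an error $\rho\|v\|^2$ is harmless for every $\rho$, while an error $\varepsilon\|v\|$ already forces the worst exponent $n-1$.

The closest lower bounds known to us count evaluations. Following Hirsch, Papadimitriou and Vavasis [10], Chen and Deng [11] showed that finding an $\varepsilon$-approximate fixed point of a Lipschitz map takes $\Theta(\varepsilon^{-(n-1)})$ evaluations in fixed dimension. Such bounds do not restrict the movement of an algorithm, which may stand still while it evaluates. The two costs also behave differently. Randomization hardly reduces the number of evaluations [12], but it restores finite length on bounded sets when a Lipschitz constant is known (Proposition 3.1).

We borrow three ideas. Bisection guided by a topological index is used in [11]. Encoding shrinking connected sets as fixed point sets comes from computable analysis; see [13]. An adversary that retreats into the largest remaining component of a graph appears in [14].

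Section 2 contains the algorithms and auxiliary lemmas. Section 3 proves the upper bounds. Section 4 constructs the examples that give the lower bounds, and deduces (a) and (b).

## 2. Algorithms and preliminary results

We write $P_K$ for the projection onto a closed convex set $K$, and $c_n$ for constants depending only on $n$. Extend the natural residual to $\mathbb R^n$ by

$$R(x):=x-P_C\big(P_C(x)-F(P_C(x))\big).$$

One value of $R$ costs one query, and the zero set of $R$ is $S$; see [15]. If $F$ is locally Lipschitz, then $R$ is Lipschitz on bounded sets.

Cubes are closed and parallel to the axes. For a cube $Q$, let $M(Q)$ be the union of its $n$ central sections parallel to the facets. These sections divide $Q$ into $2^n$ subcubes. If $R\neq0$ on $\partial Q$, then $\deg(R,Q)$ denotes the Brouwer degree of $R$ on $\operatorname{int}Q$ at $0$.

The algorithms below serve to show that the lower bounds are sharp. They are not meant to be efficient. The first uses the projection step of [1] with shifted half-spaces.

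**Algorithm 2.1.** Choose $x^0\in C$ and a dense sequence $(y^k,\nu^k)$ in $\{(y,\nu):y\in C,\ \nu\in N_C(y)\}$. Set $k=0$.

Step 1. Put $v^k=F(y^k)+\nu^k$ and $H_k=\{x:\langle v^k,x-y^k\rangle\le\omega(\|v^k\|)\}$.

Step 2. Put $x^{k+1}=P_{C\cap H_0\cap\dots\cap H_k}(x^k)$. Increase $k$ and go to Step 1.

**Algorithm 2.2** (sweep). The data are a continuous curve $\pi:[0,1]\to\mathbb R^n$ and a number $\Lambda>0$. Set $t=0$.

Step 1. Take $\pi(t)$ as the iterate and compute $\rho=\|R(\pi(t))\|/(2\Lambda)$.

Step 2. If no $t'\in[t,1]$ satisfies $\|\pi(t')-\pi(t)\|=\rho$, stop. Otherwise replace $t$ by the least such $t'$ and go to Step 1.

**Algorithm 2.3** (for bounded $C$). Choose $\Lambda>0$ and a cube $Q_0$ with $C\subset\operatorname{int}Q_0$. Set $j=0$.

Step 1. Run Algorithm 2.2 along the curve (5) below, whose image is $M(Q_j)$.

Step 2. If the sweep stops, keep the iterate fixed and use Lemma 2.7 to find, among the $2^n$ subcubes, a cube $Q_{j+1}$ of nonzero degree. Increase $j$ and go to Step 1.

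The next three lemmas are known.

**Lemma 2.1.** ([6]) Suppose that a bounded sequence in $\mathbb R^n$ satisfies $\|x^l-x^j\|\le\|x^l-x^i\|$ whenever $i\le j\le l$. Then its length is at most $c_n$ times its diameter.

**Lemma 2.2.** ([16]) For each integer $m\ge1$ there is a surjection $[0,1]\to[0,1]^m$ that is Hölder continuous with exponent $1/m$.

Join $n$ such curves by segments through the center of the unit cube, and rescale. For every cube $Q$ of side $\ell$, this gives a surjection

$$\pi:[0,1]\to M(Q),\qquad\|\pi(s)-\pi(t)\|^{n-1}\le c_n\ell^{n-1}|s-t|.\tag{5}$$

**Lemma 2.3.** Let $U\subset\mathbb R^n$ be open.

(i) There is a $C^\infty$ function that is positive on $U$ and vanishes with all its derivatives outside $U$.

(ii) If $U$ is connected and $z,z'\in U$, there is a $C^\infty$ diffeomorphism of $\mathbb R^n$ that maps $z'$ to $z$ and is the identity outside a compact subset of $U$.

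For (i), add sufficiently small bump functions on countably many balls whose union is $U$. Part (ii) is the homogeneity lemma, in the form given by its proof in [17].

**Lemma 2.4.** Let $K_0\supset K_1\supset\cdots$ be closed convex sets with intersection $K\ne\emptyset$, and let $x^{k+1}=P_{K_k}(x^k)$. Then $V_1\le c_n\operatorname{dist}(x^0,K)$, and $x^k$ converges to a point of $K$.

*Proof.* For $u\in K_k$ we have $\|x^{k+1}-u\|\le\|x^k-u\|$. Taking $u=x^l$ with $l>k$ gives the inequalities required in Lemma 2.1. Taking $u=P_K(x^0)$ bounds the diameter by $2\operatorname{dist}(x^0,K)$. Hence the length bound holds and the sequence converges. Its limit lies in every $K_k$. □

The next lemma extends the inclusion $S_D\subset S$.

**Lemma 2.5.** If $C$ is bounded and (4) holds, then $S_\omega\subset S$.

*Proof.* Let $x\in S_\omega$ and $\varepsilon>0$. Choose $s\in(0,\varepsilon)$ with $\omega(s)<\varepsilon s$, and put

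$$v(y)=-s\,\frac{y-x}{\max\{\varepsilon,\|y-x\|\}}.$$

Since $C$ is compact and $F-v$ is continuous, VI$(F-v,C)$ has a solution $y$ [15]. Thus $v(y)\in F(y)+N_C(y)$. If $\|y-x\|\ge\varepsilon$, then $\|v(y)\|=s$ and

$$\langle v(y),y-x\rangle\le-\varepsilon s<-\omega(s),$$

contrary to (3). Hence $\|y-x\|<\varepsilon$. We also have $\|v(y)\|<\varepsilon$ and $\langle F(y)-v(y),u-y\rangle\ge0$ for all $u\in C$. Letting $\varepsilon\to0$ gives $x\in S$. □

**Lemma 2.6.** If Algorithm 2.2 never stops, its iterates converge to a point of $S$. If it stops and $R$ is $\Lambda$-Lipschitz on the image of $\pi$, then this image does not meet $S$.

*Proof.* In the first case the parameters $t_k$ are nondecreasing and have a limit $t^*$. Since $\|R(\pi(t_k))\|=2\Lambda\|\pi(t_{k+1})-\pi(t_k)\|\to0$, we get $R(\pi(t^*))=0$.

In the second case every computed $\rho_k$ is positive, because $\rho_k=0$ would keep $t$ fixed forever. The intervals $[t_k,t_{k+1}]$, together with the last interval $[t_k,1]$, cover $[0,1]$. On the $k$th interval, continuity gives $\|\pi(s)-\pi(t_k)\|\le\rho_k$. Therefore $\|R(\pi(s))\|\ge2\Lambda\rho_k-\Lambda\rho_k>0$. □

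**Lemma 2.7.** Let $R$ be $\Lambda$-Lipschitz on a cube $Q$, with $\Lambda$ known, and let $R\ne0$ on $\partial Q$. Then $\deg(R,Q)$ can be determined from finitely many evaluations.

*Proof.* For $\eta=1,\frac12,\frac14,\dots$, evaluate $R$ on a finite $\eta$-net of $\partial Q$, until all values on the current net have norm greater than $\Lambda\eta$. This happens because $\min_{\partial Q}\|R\|>0$.

Let $R'$ be any $\Lambda$-Lipschitz map with the same values on that net. If $x\in\partial Q$ is within $\eta$ of the net point $a$, then $R(x)$ and $R'(x)$ lie in the closed ball of radius $\Lambda\eta$ about $R(a)$. This ball omits $0$. So the linear homotopy from $R$ to $R'$ has no zero on $\partial Q$, and the degrees agree. □

**Lemma 2.8.** Remove at most $N^{n-1}/(4n)$ vertices from the grid graph on $\{0,\dots,N-1\}^n$. The remaining graph has a component with more than $N^n/2$ vertices.

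*Proof.* Join each ordered pair of vertices $(a,b)$ by the path that changes the coordinates from those of $a$ to those of $b$ in the order $1,\dots,n$. A vertex $u$ can lie on the $i$th leg only if $b_j=u_j$ for $j<i$ and $a_j=u_j$ for $j>i$. So $u$ lies on at most $nN^{n+1}$ of the $N^{2n}$ paths. The removed vertices therefore meet at most a quarter of the paths. By averaging, some vertex remains joined to at least $3N^n/4$ vertices. □

## 3. Convergence analysis

**Theorem 3.1.** Let $C$ be bounded and $F$ continuous. If (4) holds and $S_\omega\ne\emptyset$, then the iterates of Algorithm 2.1 converge to a solution, and $V_1\le c_n\operatorname{dist}(x^0,S_\omega)$.

*Proof.* By density and the continuity of $F$ and $\omega$, we have $C\cap\bigcap_kH_k=S_\omega$. Apply Lemmas 2.4 and 2.5. □

**Theorem 3.2.** Let $d=n-1$ if $C$ is bounded and $d=n$ otherwise. There is a deterministic algorithm whose iterates converge to a solution with $V_d<\infty$ for every locally Lipschitz $F$ with $S\neq\emptyset$. It needs no Lipschitz constant.

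*Proof.* First let $C$ be bounded, and run Algorithm 2.3 with a Lipschitz constant $\Lambda$ of $R$ on $Q_0$. Fix $u\in C$. Since $x-R(x)\in C\subset\operatorname{int}Q_0$, the linear homotopy from $R$ to $x\mapsto x-u$ has no zero on $\partial Q_0$. So $\deg(R,Q_0)=1$.

Suppose that $R\ne0$ on $\partial Q_j$, that $\deg(R,Q_j)\ne0$, and that the $j$th sweep stops. By Lemma 2.6, $R$ has no zero on the boundary of any subcube. By additivity of the degree, some subcube has nonzero degree. Hence Step 2 is well defined.

If some sweep never stops, Lemma 2.6 gives convergence to a solution. Otherwise the cubes $Q_j$ shrink to a point, which is the limit of the iterates. Each $Q_j$ contains a zero of $R$, so this point belongs to $S$.

Let $\ell_j=2^{-j}\ell_0$ be the side of $Q_j$, and consider a sum in the definition of $V_{n-1}$. The parameter of a sweep is nondecreasing, so by (5) the increments within stage $j$ contribute at most $c_n\ell_j^{n-1}$. At most one increment starts in stage $j$ and ends in a later stage, and both its endpoints lie in $Q_j$. Consequently

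$$V_{n-1}\le\sum_j\big(c_n+n^{(n-1)/2}\big)\ell_j^{n-1}<\infty.$$

If no Lipschitz constant is known, start with $\Lambda=1$. Alternate the evaluations of Algorithm 2.3 with evaluations of $R$ along a dense sequence in $Q_0$. Whenever two observed values violate the $\Lambda$-Lipschitz inequality, double $\Lambda$ and restart Algorithm 2.3. If Step 2 cannot be carried out, keep the iterate fixed and continue sampling. Every invalid $\Lambda$ is rejected after finitely many steps, and a valid one is never rejected. Apart from repetitions, this adds only finitely many iterates to a valid run.

Now let $C$ be unbounded. Enumerate all pairs $(j,\Lambda)$ of positive integers. For each pair in turn, run Algorithm 2.2 along a $1/n$-Hölder curve with image $[-j,j]^n$. For some pair, the cube meets $S$ and $R$ is $\Lambda$-Lipschitz on it. By Lemma 2.6 there is therefore a first sweep that never stops, and it converges to a solution. Its iterates have $V_n<\infty$ by the Hölder estimate, and only finitely many iterates precede them. □

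The next proposition shows that the lower bound for bounded sets has to be restricted to deterministic algorithms. Its harmonic-sum estimate is familiar from online algorithms [18].

**Proposition 3.1.** Let $C$ be bounded and let $F$ be Lipschitz with a known constant. There is a randomized algorithm whose iterates converge to a solution almost surely, with $\mathbb E\,V_1\le c_n\operatorname{diam}C$.

*Proof.* Take a cube $Q_0\supset C$ of side $\operatorname{diam}C$, a Lipschitz constant $\Lambda$ of $R$, and a dense sequence $y^i$ in $Q_0$. The compact sets

$$E_k=\{x\in Q_0:\Lambda\|x-y^i\|\ge\|R(y^i)\|\text{ for all }i<k\}$$

are not random, and they decrease to $S$.

Fix an integer $b\geq 2$ with $H:=1+n\ln b<b$. Divide $Q_0$ recursively, each cube into $b^n$ equal children. Order the children of every cube independently and uniformly at random. At time $k$, descend from $Q_0$ by always selecting the first child that meets $E_k$. Let $x^k\in E_k$ be the common point of the selected cubes.

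The *lifetime* of a cube is the number of sets $E_k$ that it meets. A child can be selected only if its lifetime exceeds those of all earlier siblings. For the $i$th child this has probability at most $1/i$, independently of whether its parent is ever selected. Since $\sum_{i\le b^n}1/i\le H$, the expected number of cubes ever selected at level $j$ is at most $H^j$.

The selected cube at a given level is the lexicographically first one meeting $E_k$, so an abandoned cube is never selected again. A move whose first change occurs at level $j+1$ has length at most $b^{-j}\operatorname{diam}Q_0$. Hence

$$\mathbb E\,V_1\le\operatorname{diam}Q_0\sum_{j\ge0}H^{j+1}b^{-j}\le c_n\operatorname{diam}C.$$

The iterates thus converge almost surely, and their limit lies in $\bigcap_kE_k=S$. □

## 4. Worst-case examples

Recall that $F$ is quasimonotone if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$.

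**Theorem 4.1.** Consider either of the following cases.

(A) $d=n-1$, and $\omega$ satisfies $\liminf_{s\downarrow0}\omega(s)/s>0$.

(B) $d=n$, and $C$ is unbounded.

Let $\varphi$ be a gauge with $\limsup_{t\downarrow0}\varphi(t)/t^d=\infty$. For every deterministic algorithm, even one that receives all derivatives, there is a $1$-Lipschitz $C^\infty$ operator $F$ with $S\ne\emptyset$ for which one of the following holds:

(i) no cluster point of the iterates is a solution;

(ii) the solution is unique and $V_\varphi=\infty$.

In case (A), this operator satisfies $S\subset S_\omega$. In case (B), it is quasimonotone.

*Proof.* We build $F$ while the algorithm runs. The operator under construction vanishes on a set that contains a fine grid. We repeatedly remove the zeros near the current iterate, which forces a move, and Lemma 2.8 allows us to do so many times. We treat case (A) first.

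*Step 1. The state.* Translate so that $0\in\operatorname{int}C$. Choose $a>0$ so small that $B:=\{y:\|y\|\le a\}$ lies in $\operatorname{int}C$ and

$$\omega(s)\ge2as\quad\text{for }0\le s\le2a.\tag{6}$$

The current operator has the form $\lambda G$, where $\lambda:\mathbb R^n\to[0,\infty)$ and $G:\mathbb R^n\to\mathbb R^n$ are $C^\infty$. Put $Z=\{\lambda=0\}$. We maintain three properties:

- $Z$ is a compact subset of $B$;
- $G$ has exactly one zero $z$, and $z\in\operatorname{int}Z$;
- every answered query point lies outside $Z$.

Initially $G(y)=y$, and $\lambda$ vanishes exactly on $B$ and is constant outside a compact set. We scale $\lambda$ so that $\lambda G$ is $\frac12$-Lipschitz.

*Step 2. Two operations.*

**Move.** Let $z'$ lie in the component of $\operatorname{int}Z$ that contains $z$. Apply Lemma 2.3(ii) to this component, and let $\Theta$ be the resulting diffeomorphism. Replace $G$ by $G\circ\Theta$, whose only zero is $z'$. The field $G$ changes only inside $Z$, so $\lambda G$ does not change.

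**Delete.** Let $O$ be open, with $z\notin\overline O$. Let $U$ be the set $O\cap\{\|y\|<2a\}$ with the finitely many answered query points removed. Take a function $\beta$ for $U$ from Lemma 2.3(i), and replace $\lambda$ by $\lambda+\beta$. If this is the $j$th deletion, $j\ge1$, first scale $\beta$ so that

$$\sup_y\|D^m(\beta G)(y)\|\le2^{-j-1}\quad\text{for }0\le m\le j.\tag{7}$$

This is possible because $\beta$ has compact support. The answered query points lie outside $Z$, so the new zero set of $\lambda$ is $Z\setminus O$. The values and derivatives of $\lambda G$ at those points do not change.

Both operations preserve the three properties.

*Step 3. The strategy.* We proceed in phases $i=1,2,\dots$. At the start of phase $i$, delete $\{y:\|y-z\|>1/i\}$. Then choose $\ell>0$ with $z+[0,\ell]^n\subset\operatorname{int}Z$. For $\delta>0$ put

$$N=\Big\lfloor\frac{\ell}{5\delta}\Big\rfloor,\qquad T=\Big\lfloor\frac{N^d}{n2^{n+2}}\Big\rfloor.$$

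For small $\delta$, the number $T$ is at least a positive constant times $\delta^{-d}$. By the assumption on $\varphi$, we can fix $\delta$ with

$$T\varphi(\delta)\ge1.\tag{8}$$

Draw the grid with vertices $z+5\delta\{0,\dots,N-1\}^n$ and straight edges between neighbors. During the phase, we translate this grid and remove some vertices together with their edges. Let $\Gamma$ be the union of the vertices and edges of the component that has more than $N^n/2$ vertices. We maintain

$$z\in\Gamma\subset\operatorname{int}Z.\tag{9}$$

A query $q$ is answered as follows. The compact set $\Gamma$ has empty interior, because $n\ge2$. So there is a vector $w$ with

$$q\notin\Gamma+w,\qquad\|w\|<\operatorname{dist}(\Gamma,\mathbb R^n\setminus\operatorname{int}Z).$$

Translate the grid by $w$, and move $z$ to $z+w$. Delete an open ball about $q$ whose closure misses the new $\Gamma$. Now $q\notin Z$, and (9) still holds. Report the value and derivatives of $\lambda G$ at $q$.

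The phase consists of $T$ rounds. A round starts when the algorithm has named $x^k$ and $q^k$, before $q^k$ is answered. It has three parts.

1. Remove all grid vertices at distance less than $5\delta$ from $x^k$. There are at most $2^n$ of them, since each coordinate can take at most two values. The whole phase therefore removes at most $2^nT\le N^{n-1}/(4n)$ vertices. By Lemma 2.8, a component $\Gamma'$ with more than $N^n/2$ vertices remains. It shares a vertex with $\Gamma$, so $\Gamma'\subset\Gamma$.

2. Move $z$ to a vertex of $\Gamma'$. This is allowed by (9), because $\Gamma$ is connected. Every point of $\Gamma'$ is within $5\delta/2$ of a remaining vertex, and hence at distance at least $5\delta/2$ from $x^k$. Delete the open ball of radius $2\delta$ about $x^k$, and replace $\Gamma$ by $\Gamma'$. Then (9) holds again.

3. Answer $q^k,q^{k+1},\dots$ until the algorithm names an iterate $x^{k'}$ with $\|x^{k'}-x^k\|\ge\delta$. The next round, or the next phase, starts at index $k'$.

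Part 3 may last forever. Whether it does or not, every query is eventually answered.

*Step 4. The limit operator.* By (7), the operators $\lambda G$ converge uniformly, with all derivatives, to a $C^\infty$ operator $F$. Its Lipschitz constant is at most $\frac12+\sum_{j\ge1}2^{-j-1}=1$. Every answer given agrees with $F$. Since the algorithm is deterministic, its run on $F$ is the run constructed above.

The sets $Z$ are nonempty, compact and decreasing, so their intersection $Z_\infty$ is nonempty. Clearly $F=0$ on $Z_\infty$. Once a point $y$ lies outside $Z$, the vector $G(y)$ is nonzero and never changes again, while $\lambda(y)$ is positive and nondecreasing. Hence $F(y)$ is a positive multiple of that vector. So the zero set of $F$ is exactly $Z_\infty$.

In particular, $F(y)$ is a positive multiple of $y$ for $y\notin B$. This gives

$$\langle F(y),y-x\rangle>0\quad\text{for all }y\notin B,\ x\in B.\tag{10}$$

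By (10), no point outside $B$ solves (1). Since $B\subset\operatorname{int}C$, the solutions in $B$ are the zeros of $F$. Therefore $S=Z_\infty$.

Let $x^*\in S$, $y\in C$ and $v\in F(y)+N_C(y)$. If $y\notin B$, then (10) and the definition of the normal cone give $\langle v,y-x^*\rangle>0$. If $y\in B$, then $v=F(y)$ and $\|v\|\le\|y-x^*\|\le2a$. By (6),

$$\langle v,y-x^*\rangle\ge-2a\|v\|\ge-\omega(\|v\|).$$

Thus $S\subset S_\omega$.

*Step 5. The alternatives.* Suppose that a round starting at $x^k$ never ends. Then all later iterates are within $\delta$ of $x^k$, whereas every solution is at distance at least $2\delta$ from $x^k$. So (i) holds.

Otherwise every phase is completed. In phase $i$ we have $\operatorname{diam}Z\le2/i$, so $S$ is a single point. In the definition of $V_\varphi$, take the indices at which the rounds start. By (8), each phase contributes at least $1$. So (ii) holds.

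*Step 6. Case (B).* Let $e$ be a unit recession direction of $C$. Repeat the construction with $G\equiv-e$ and without condition (6). Now $z$ is only a marked point of $\operatorname{int}Z$, initially $0$. It may be moved anywhere in $\operatorname{int}Z$ without changing $G$. Let $\Gamma$ be the finite set of all remaining grid vertices. A phase removes at most $2^nT\le N^n/(4n)$ of them, so $\Gamma$ stays nonempty and Lemma 2.8 is not needed.

The limit has the form $F=-\mu e$, where $\mu\ge0$ vanishes exactly on $Z_\infty$. Taking $y=x^*+e$ in (1) shows that $\mu(x^*)=0$ for each solution $x^*$. Hence $S=Z_\infty$. If $\langle F(x),y-x\rangle>0$, then $\langle e,y-x\rangle<0$, and so $\langle F(y),y-x\rangle\ge0$. Thus $F$ is quasimonotone. Step 5 applies unchanged. □

**Corollary 4.1.** Let $d=n-1$ if $C$ is bounded and $d=n$ otherwise, and let $\varphi$ be a gauge. Some deterministic algorithm converges to a solution with $V_\varphi<\infty$ for every Lipschitz $F$ with $S\neq\emptyset$ if and only if $\varphi(t)=O(t^d)$ as $t\downarrow0$.

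*Proof.* If $\varphi(t)=O(t^d)$, then $\varphi(t)/t^d$ is bounded on each interval $(0,t_0]$, and Theorem 3.2 applies. Otherwise use Theorem 4.1, with $\omega(s)=s$ when $C$ is bounded. □

**Corollary 4.2.** Let $C$ be bounded and $n\ge3$. Some deterministic algorithm converges to a solution with finite length for every continuous $F$ with $S_\omega\neq\emptyset$ if and only if (4) holds. The same is true with "$C^\infty$" in place of "continuous".

*Proof.* Combine Theorem 3.1 with case (A) of Theorem 4.1 for $\varphi(t)=t$. □

**Remark 4.1.** Remark 3.1 of [1] requires $S\ne\emptyset$ for pseudomonotone problems, but $S_D\ne\emptyset$ for quasimonotone ones. By case (B), no deterministic method can remove this distinction on an unbounded set and keep (2), even in the plane.

Case (A) limits every deterministic variant of [1] that projects successively onto nested nonempty closed convex subsets of a bounded $C$, however those sets are chosen. Such a method has finite length by Lemma 2.4. So if $n\ge3$ and (4) fails, it converges to a non-solution for some smooth $F$ with $\emptyset\neq S\subset S_\omega$.

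**Remark 4.2.** One operator can defeat countably many algorithms. Suppose that each of them converges to a solution on every solvable $1$-Lipschitz $C^\infty$ problem. In the proof of Theorem 4.1, assign infinitely many phases to each algorithm, resuming its run where it was interrupted. An endless round would contradict the assumed convergence. We thus obtain a single problem, with a unique solution, on which all these algorithms have $V_\varphi=\infty$.

**Remark 4.3.** The operators in case (A) need not be gradients. We have not determined the optimal exponent for gradient operators on bounded sets.

## References

[1] Ye, M.L., He, Y.R.: A double projection method for solving variational inequalities without monotonicity. Comput. Optim. Appl. **60**, 141–150 (2015)

[2] Burachik, R.S., Díaz Millán, R.: A projection algorithm for non-monotone variational inequalities. Set-Valued Var. Anal. **28**, 149–166 (2020)

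[3] Lei, M., He, Y.R.: An extragradient method for solving variational inequalities without monotonicity. J. Optim. Theory Appl. **188**, 432–446 (2021)

[4] Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv preprint (2025)

[5] Soleymani, A., Farina, G., Jaillet, P.: Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691 (2026)

[6] Daniilidis, A., David, G., Durand-Cartagena, E., Lemenant, A.: Rectifiability of self-contracted curves in the Euclidean space and applications. J. Geom. Anal. **25**, 1211–1239 (2015)

[7] Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems. Math. Program. **137**, 91–129 (2013)

[8] Diakonikolas, J., Daskalakis, C., Jordan, M.I.: Efficient methods for structured nonconvex-nonconcave min-max optimization. In: AISTATS (2021)

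[9] Pethick, T., Latafat, P., Patrinos, P., Fercoq, O., Cevher, V.: Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems. In: ICLR (2022)

[10] Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points. J. Complexity **5**, 379–416 (1989)

[11] Chen, X., Deng, X.: Matching algorithmic bounds for finding a Brouwer fixed point. J. ACM **55**(3), Article 13 (2008)

[12] Chen, X., Teng, S.-H.: Paths beyond local search: a nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088 (2007)

[13] Brattka, V., Le Roux, S., Miller, J.S., Pauly, A.: Connected choice and the Brouwer fixed point theorem. J. Math. Log. **19** (2019); arXiv:1206.4809

[14] Llewellyn, D.C., Tovey, C., Trick, M.: Local optimization on graphs. Discrete Appl. Math. **23**, 157–178 (1989)

[15] Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)

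[16] Milne, S.C.: Peano curves and smoothness of functions. Adv. Math. **35**, 129–157 (1980)

[17] Milnor, J.W.: Topology from the Differentiable Viewpoint. University Press of Virginia, Charlottesville (1965)

[18] Borodin, A., Linial, N., Saks, M.E.: An optimal on-line algorithm for metrical task system. J. ACM **39**, 745–763 (1992)
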